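# Strong Duality for the Bethe Variational Problem with Weak Interactions and Noisy Unary Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the Bethe entropy is written through mutual informations, the Bethe variational problem has a Lagrange dual that minimizes a convex function of reparameterizations. We ask for which potentials this dual is exact. Consider a pairwise model with $n$ variables of at most $q$ states, in which the squared interaction strengths at each node sum to at most $s^2$. We show that if independent Gaussian noise of standard deviation $\sigma\le1$ is added to the unary potentials, the duality gap is exactly zero except with probability $O(q^2ns^3/\sigma)$. The graph and the signs of the interactions are arbitrary, and the Bethe problem may have many local maxima. For binary variables, small $s$ and $n\ge257/s^2$, the bound is optimal up to a constant factor. For Ising models without a field, we give a spectral condition that is necessary and sufficient for a zero gap.

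## 1 Introduction

The Bethe approximation estimates the log-partition function of a graphical model by maximizing a function of locally consistent beliefs [14]. The stationary points of this problem correspond to the fixed points of belief propagation (BP) [19].

The objective is in general not concave, so a BP fixed point need not be a global maximum. Conditions that guarantee global optimality usually work by making the objective concave or the fixed point unique [6, 9, 10, 15]. An exception is the result of Koehler [7] for ferromagnetic Ising models whose fields have a common sign.

Werner [17, 18] described BP fixed points as zero gradients of a function $F_{\mathrm b}$ of reparameterizations and showed that they are saddles. The report [17, §4.1] also defines a second function, $\tilde F_{\mathrm b}$, the objective of a Lagrange dual of the Bethe problem. This function is convex. The report sets it aside because it has no closed form and because strong duality cannot be expected of a non-concave problem, even on trees. To our knowledge, nobody has since asked for which potentials the dual is exact. Whenever it is, the best BP fixed point is singled out as the minimum of a convex function of reparameterizations.

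Our main result is that the dual is exact for most unary potentials if the individual interactions are weak enough, even when their combined effect is strong. For instance, let the graph have maximum degree $d$, let the interaction strengths be at most $\beta/d$, and add Gaussian noise to the unary potentials. Fix the inverse temperature $\beta$, the number of states and the noise level. If $d/n^{2/3}\to\infty$, the duality gap is zero with probability tending to one. The exponent $2/3$ cannot be lowered. General estimates for non-convex problems, such as [2], bound the size of a gap. Here the gap vanishes at finite $n$, in models that can be frustrated or have superpolynomially many local maxima.

We use the notation of [17]. In §2 we simplify the dual and derive a condition for strong duality. In §3 we solve this condition for Ising models without a field. In §4 we prove the main result and in §5 we show that it is tight. We conclude in §6.

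## 2 Bethe variational problem

### 2.1 Gibbs distribution and reparameterizations

Let $(V,E)$ be an undirected graph with $n$ nodes and let $N_u$ be the set of neighbors of $u$. Variable $u$ has a finite domain $X_u$ with $|X_u|\le q$, where $q\ge2$. A real vector $\theta$ defines the distribution proportional to $\exp[\sum_u\theta_u(x_u)+\sum_{\{u,v\}}\theta_{uv}(x_u,x_v)]$. A *reparameterization* of $\theta$ is a vector $\theta'=\theta+\alpha A$ with components

$$\theta'_u(x_u)=\theta_u(x_u)-\sum_{v\in N_u}\alpha_{uv}(x_u),\qquad \theta'_{uv}(x_u,x_v)=\theta_{uv}(x_u,x_v)+\alpha_{uv}(x_u)+\alpha_{vu}(x_v). \tag{1}$$

Let $\mathcal M$ be the set of all collections $\mu$ of probability distributions $\mu_u$ on the nodes and $\mu_{uv}$ on the edges. The equation $A\mu=0$ says that every $\mu_{uv}$ has marginals $\mu_u$ and $\mu_v$. It implies $\theta'\mu=\theta\mu$, where juxtaposition denotes the scalar product. The *beliefs* $\mu=m_{\mathrm b}(\theta)\in\mathcal M$ are given by

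$$\mu_u\propto \mathrm e^{\theta_u},\qquad \mu_{uv}\propto\mu_u\mu_v\,\mathrm e^{\theta_{uv}}.$$

A vector $\theta$ is a *BP fixed point* if $Am_{\mathrm b}(\theta)=0$.

We write $H$ for entropy and $\mathrm{KL}$ for relative entropy. On $\mathcal M$ we use the Bethe entropy in the form

$$H_{\mathrm b}(\mu)=\sum_uH(\mu_u)-\sum_{\{u,v\}}\mathrm{KL}(\mu_{uv}\,\|\,\mu_u\mu_v). \tag{2}$$

The *Bethe variational problem* is

$$P(\theta)=\max\{\,\theta\mu+H_{\mathrm b}(\mu)\mid\mu\in\mathcal M,\ A\mu=0\,\}. \tag{3}$$

Unlike [17], we allow zero probabilities. This changes none of the optimal values.

### 2.2 Dual problem

Relaxing $A\mu=0$ with multipliers $\alpha$ gives the dual from [17],

$$D(\theta)=\min_\alpha\tilde F_{\mathrm b}(\theta+\alpha A),\qquad \tilde F_{\mathrm b}(\theta)=\max_{\mu\in\mathcal M}\,[\theta\mu+H_{\mathrm b}(\mu)]. \tag{4}$$

The function $\tilde F_{\mathrm b}$ is convex, being a maximum of affine functions. We call $D-P\ge0$ the *gap*. It is continuous in $\theta$ and additive over the components of the graph. It is not changed by reparameterizations or by adding constants to potentials.

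The edge distributions can be eliminated from both problems. Let $\Delta$ be the set of collections $\nu=(\nu_u)$ of node distributions, and define

$$L(\nu,\theta)=\sum_u[\theta_u\nu_u+H(\nu_u)]+\sum_{\{u,v\}}\log\sum_{x_u,x_v}\nu_u(x_u)\nu_v(x_v)\,\mathrm e^{\theta_{uv}(x_u,x_v)}. \tag{5}$$

Expressions of this shape are familiar from moment calculations on random graphs [1]. At $\nu_u\propto\mathrm e^{\theta_u}$, expression (5) equals the function $F_{\mathrm b}(\theta)$ of [17].

Following [16], let $f(\nu)$ be the maximum in (3) when the node distributions are fixed to $\nu$. Thus $P=\max_\Delta f$.

**Definition 1.** A reparameterization $\theta'$ is *balanced at* $\pi\in\Delta$ if the matrices $R_{uv}(x_u,x_v)=\exp\theta'_{uv}(x_u,x_v)$ satisfy

$$\sum_{x_v}R_{uv}(x_u,x_v)\,\pi_v(x_v)=1\qquad\forall u\in V,\ v\in N_u,\ x_u\in X_u. \tag{6}$$

Such a reparameterization exists for every $\pi$. By Sinkhorn's theorem [13], the rows and columns of a positive matrix can be scaled to have any prescribed positive sums with equal totals. This gives (6) on the supports of $\pi_u$ and $\pi_v$. For a state outside the support, we choose $\alpha_{uv}(x_u)$ to satisfy its own equation, which affects no other equation.

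**Lemma 1.** *We have $\tilde F_{\mathrm b}(\theta)=\max_{\nu\in\Delta}L(\nu,\theta)$. Every $\pi\in\Delta$ and every reparameterization $\theta'$ satisfy $f(\pi)\le L(\pi,\theta')$, with equality if $\theta'$ is balanced at $\pi$.*

*Proof.* For fixed node distributions $\nu$, the maximum of $\theta_{uv}\mu_{uv}-\mathrm{KL}(\mu_{uv}\|\nu_u\nu_v)$ over $\mu_{uv}$ is the edge term of (5). It is attained only at $\mu_{uv}\propto\nu_u\nu_v\mathrm e^{\theta_{uv}}$. This proves the first claim and, applied to $\theta'$, the inequality. If $\theta'$ is balanced at $\pi$, the maximizers $\pi_u\pi_vR_{uv}$ have the right marginals, so equality holds. ∎

We will use two properties of $L$ repeatedly. First, $L(\cdot,\theta)$ is the sum of the node entropies and a function that is smooth on $\Delta$. Entropy has infinite inward slope at the boundary. Hence every maximizer of $L(\cdot,\theta)$, or of its sum with a smooth function, is positive.

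Second, let $\theta'$ be balanced at a positive $\pi$ and let $\delta=\nu-\pi$. Since each $\delta_u$ sums to zero, (6) gives

$$L(\nu,\theta')=f(\pi)+\sum_u(\theta'_u-\log\pi_u)\,\delta_u+\sum_{\{u,v\}}\log(1+\delta_u^\top R_{uv}\delta_v)-\sum_u\mathrm{KL}(\nu_u\|\pi_u). \tag{7}$$

The last two sums are of second order in $\delta$.

A simple bound on the gap follows by comparison with the mean field objective

$$f_{\mathrm{mf}}(\nu)=\sum_u[\theta_u\nu_u+H(\nu_u)]+\sum_{\{u,v\}}\nu_u^\top\theta_{uv}\nu_v.$$

Call $J_{uv}=\max_{x_u,x_v}|\theta_{uv}(x_u,x_v)|$ the *strength* of an edge. Product edge distributions are feasible in (3), and Hoeffding's lemma bounds the edge terms of (5). Therefore

$$f_{\mathrm{mf}}(\nu)\le f(\nu)\le L(\nu,\theta)\le f_{\mathrm{mf}}(\nu)+\tfrac12\sum_{\{u,v\}}J_{uv}^2, \tag{8}$$

and the gap is at most $\frac12\sum J_{uv}^2$.

### 2.3 Optimality condition

**Theorem 1.** *The gap is zero if and only if some reparameterization of $\theta$ is a BP fixed point whose beliefs $\mu$ satisfy*

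$$\sum_{\{u,v\}}\log\sum_{x_u,x_v}\nu_u(x_u)\nu_v(x_v)\frac{\mu_{uv}(x_u,x_v)}{\mu_u(x_u)\mu_v(x_v)}\le\sum_u\mathrm{KL}(\nu_u\|\mu_u)\qquad\forall\nu\in\Delta. \tag{9}$$

*In that case $\mu$ is the only solution of (3). Moreover, this fixed point is the only reparameterization minimizing $\tilde F_{\mathrm b}$, up to additive constants in the potentials.*

*Proof.* Let $\theta'$ be a BP fixed point with beliefs $\mu$ and node beliefs $\pi$. Moving a constant from an edge to one of its nodes does not change $L$. After such moves we have $R_{uv}=\mu_{uv}/(\mu_u\mu_v)$, so $\theta'$ is balanced at $\pi$. The linear term in (7) vanishes because $\pi_u\propto\mathrm e^{\theta'_u}$. Thus (9) says that $\tilde F_{\mathrm b}(\theta')\le f(\pi)$, which implies $D\le P$.

Conversely, let $D=P$. The minimum in (4) is attained: we may assume that every $\alpha_{uv}$ sums to zero, and then $L(\nu,\theta+\alpha A)$ with uniform $\nu$ tends to infinity with $\|\alpha\|$. Let $\theta'$ be any minimizing reparameterization. Let $\mu$ be any solution of (3), with node distributions $\pi$. Then

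$$P=\theta'\mu+H_{\mathrm b}(\mu)\le L(\pi,\theta')\le\tilde F_{\mathrm b}(\theta')=D,$$

so both inequalities are tight. The second shows that $\pi$ maximizes $L(\cdot,\theta')$, hence is positive. The first shows that $\mu_{uv}\propto\pi_u\pi_v\mathrm e^{\theta'_{uv}}$. Since $A\mu=0$, moving constants makes $\theta'$ balanced at $\pi$.

As $\pi$ is a maximizer, the linear term in (7) vanishes, that is, $\pi_u\propto\mathrm e^{\theta'_u}$. Hence $\mu=m_{\mathrm b}(\theta')$, and (7) yields (9). The relation $\mu=m_{\mathrm b}(\theta')$ holds for every pair of solutions, which proves both uniqueness claims. ∎

## 3 Ising model without a field

Before turning to general models, we treat a case in which condition (9) can be decided exactly. Let $X_u=\{-1,1\}$, $\theta_u=0$ and $\theta_{uv}=w_{uv}x_ux_v$, with couplings $w_{uv}$ of arbitrary sign and size. Let $T$ be the symmetric $n\times n$ matrix with entries $\tanh w_{uv}$ on the edges and zeros elsewhere.

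**Theorem 2.** *For an Ising model without a field, the gap is zero if and only if the largest eigenvalue of $T$ is at most $1$.*

*Proof.* The dual objective is convex and is invariant to replacing all $\alpha_{uv}(x_u)$ by $\alpha_{uv}(-x_u)$. Averaging shows that it is minimized by constant functions $\alpha_{uv}$, hence by $\alpha=0$. The vector $\theta$ is a BP fixed point with uniform node beliefs. By Theorem 1, the gap is zero if and only if this fixed point satisfies (9).

Let $a_u$ be the mean of $x_u$ under $\nu_u$. The left-hand side of (9) is $\sum_{\{u,v\}}\log(1+T_{uv}a_ua_v)\le\frac12a^\top Ta$. By Pinsker's inequality, the right-hand side is at least $\frac12\|a\|^2$. This proves sufficiency. Both estimates are exact to second order at $a=0$, which proves necessity. ∎

On a path with three nodes and equal couplings $w>0$, the gap is positive as soon as $\tanh w>1/\sqrt2$. This confirms the remark in [17] that strong duality can fail on trees. On a complete graph with equal couplings $w<0$, the largest eigenvalue of $T$ is $|\tanh w|$, so the gap is zero at every temperature.

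On a complete graph with couplings $\beta/n$ and $\beta>1$, the gap is positive for all large $n$. Weak edges alone therefore do not give strong duality. We show next that such failures are removed, with high probability, by perturbing the unary potentials.

## 4 Strong duality under noise

We return to arbitrary pairwise models. Let $s>0$ satisfy

$$\sum_{v\in N_u}J_{uv}^2\le s^2\qquad\forall u\in V. \tag{10}$$

Except in Corollary 1, we assume throughout §4 that

$$qs^2\le1/200. \tag{11}$$

In particular, $J_{uv}\le1/20$. We put

$$\kappa=48qs^2,\qquad\tau=1-27qs^2\ge0.865.$$

For a vector $h$ with components $h_u(x_u)$, we denote by $\theta+h$ the model with $h$ added to the unary potentials. This adds $h\nu$ to both $f$ and $L$, and it does not affect (6). The symbol $\|\cdot\|$ denotes the Euclidean norm.

The reason to expect strong duality lies in the form of (2). Each edge divergence equals the mutual information of $\mu_{uv}$ plus the divergences of its two marginals from $\mu_u$ and $\mu_v$. So (2) contains a penalty for violating $A\mu=0$, as an augmented Lagrangian does. Rockafellar [11] showed that, under a quadratic growth condition, a large enough penalty closes the gap of a non-convex problem. Here the weight of the penalty is fixed. We must find how much growth it requires and how likely that growth is.

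### 4.1 Second-order properties

Let $\theta'$ be balanced at $\pi$. Fix an edge and drop its subscript. Reparameterizations preserve cross-ratios, so

$$\mathrm e^{-4J}R(x,y')R(x',y)\le R(x,y)R(x',y')\le\mathrm e^{4J}R(x,y')R(x',y).$$

Averaging over $x'\sim\pi_u$ and $y'\sim\pi_v$ and using (6) gives the first of the bounds

$$\mathrm e^{-4J}\le R\le\mathrm e^{4J},\qquad0\le R-1-\log R\le9J^2. \tag{12}$$

The second follows from the first because $J\le1/20$. Both hold entrywise.

**Lemma 2.** *If $\theta'$ is balanced at $\pi\in\Delta$, then every $\nu\in\Delta$ satisfies*

$$0\le L(\nu,\theta')-f(\nu)\le\frac\kappa2\|\nu-\pi\|^2. \tag{13}$$

*Proof.* The left inequality is in Lemma 1. For the right one, we construct edge distributions with marginals $\nu$. Let $\delta=\nu-\pi$. Fix an edge, let $\mathbb E$ denote expectation under $\nu_u\nu_v$, and put

$$b(x_u)=\mathbb E[R\mid x_u]-1,\qquad b'(x_v)=\mathbb E[R\mid x_v]-1,\qquad c=\mathbb ER-1,\qquad R'=R-b-b'+c.$$

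Then $\mathbb E[R'\mid x_u]=\mathbb E[R'\mid x_v]=1$. Let $r=\mathrm e^{4J}-1<1/4$. By (12), each of $R-1$, $b$, $b'$ and $c$ is at most $r$ in absolute value, so $R'>0$. Hence $\nu_u\nu_vR'$ is a distribution with marginals $\nu_u$ and $\nu_v$.

Using these distributions in (3), we bound $L(\nu,\theta')-f(\nu)$ by the sum over the edges of

$$\log\mathbb ER+\mathbb E\Big[R'\log\frac{R'}R\Big]\le\mathbb E\,\frac{(R'-R)^2}{R}\le\mathrm e^{4J}\,(\mathbb Eb^2+\mathbb Eb'^2).$$

The first step applies $\log z\le z-1$ twice and uses $\mathbb ER'=1$. The second uses $\mathbb E(b+b'-c)^2=\mathbb Eb^2+\mathbb Eb'^2-c^2$.

By (6), $b(x_u)=\sum_{x_v}[R(x_u,x_v)-1]\,\delta_v(x_v)$. Thus $|b|\le r\|\delta_v\|_1$, and likewise $|b'|\le r\|\delta_u\|_1$. For $J\le1/20$ we have $\mathrm e^{4J}r^2\le24J^2$. Summing over the edges gives at most $24s^2\sum_u\|\delta_u\|_1^2\le24qs^2\|\delta\|^2$. ∎

Lemma 2 also shows that $f$ is continuous on $\Delta$.

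### 4.2 Maximizers with a margin

Lemma 2 suggests adding a small convex term to $f$. We define

$$g(\nu)=f(\nu)+\frac\kappa2\|\nu\|^2,\qquad S(y)=\operatorname*{argmax}_{\nu\in\Delta}\,[g(\nu)+y\nu].$$

Let $\Theta$ be the symmetric matrix, indexed by pairs $(u,x_u)$, with blocks $\frac12\theta_{uv}$ on the edges and zeros elsewhere. Thus $\delta^\top\Theta\delta=\sum_{\{u,v\}}\delta_u^\top\theta_{uv}\delta_v$. For an Ising model, the non-zero eigenvalues of $\Theta$ are those of the coupling matrix.

**Lemma 3.** *Let $\pi\in S(y)$ and $h=y+\kappa\pi$.*

*(a) The model $\theta+h$ has zero gap.*

*(b) If also $\nu\in S(y)$, then $\delta=\nu-\pi$ satisfies $\delta^\top\Theta\delta\ge\tau\|\delta\|^2$.*

*Proof.* Completing the square turns the statement $\pi\in S(y)$ into

$$f(\nu)+h\nu+\frac\kappa2\|\nu-\pi\|^2\le f(\pi)+h\pi\qquad\forall\nu\in\Delta, \tag{14}$$

with equality exactly on $S(y)$. Let $\theta'$ be balanced at $\pi$. By (13) and (14),

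$$L(\nu,\theta')+h\nu\le f(\pi)+h\pi\le P(\theta+h)\qquad\forall\nu\in\Delta.$$

This proves (a).

It also shows that $\pi$ maximizes $L(\nu,\theta')+h\nu$. Hence $\pi$ is positive and the linear term in (7) equals $-h\delta$. For $\nu\in S(y)$, combining equality in (14) with $f\le L(\cdot,\theta')$ and (7) gives

$$0\le\sum_{\{u,v\}}\delta_u^\top R_{uv}\delta_v-\sum_u\mathrm{KL}(\nu_u\|\pi_u)+\frac\kappa2\|\delta\|^2. \tag{15}$$

The form $\delta_u^\top(\cdot)\,\delta_v$ vanishes on functions of a single variable. Up to such functions, $R_{uv}-\theta_{uv}$ equals $R_{uv}-1-\log R_{uv}-\frac92J_{uv}^2$. By (12), its entries are at most $\frac92J_{uv}^2$ in absolute value. Therefore

$$\delta_u^\top R_{uv}\delta_v\le\delta_u^\top\theta_{uv}\delta_v+\tfrac94J_{uv}^2\,(\|\delta_u\|_1^2+\|\delta_v\|_1^2).$$

Inserting this and Pinsker's inequality into (15) yields

$$\delta^\top\Theta\delta\ge\big(\tfrac12-\tfrac94s^2\big)\sum_u\|\delta_u\|_1^2-24qs^2\|\delta\|^2.$$

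Since $\delta_u$ sums to zero, $\|\delta_u\|_1^2\ge2\|\delta_u\|^2$. As $\frac92\le3q$, claim (b) follows. ∎

Taking $y=0$ in part (a) shows that models with zero gap are never far away, however large the graph is.

**Theorem 3.** *Under assumption (11), there is a vector $h$ with entries in $[0,48qs^2]$ such that $\theta+h$ has zero gap.*

### 4.3 Probability of a gap

Now we come to the main result. We write $z_+=\max\{z,0\}$.

**Theorem 4.** *Assume (11) and let $\lambda_i$ be the eigenvalues of $\Theta$.*

*(a) If all $\lambda_i<\tau$, then $\theta+h$ has zero gap for every $h$.*

*(b) Let the components of $h$ be independent $\mathcal N(0,\sigma^2)$ variables, where $\sigma>0$. Then for every $t<\tau$,*

$$\Pr[\theta+h\text{ has a positive gap}]\le\frac{48qs^2\sqrt n}{\sigma(\tau-t)}\Big(\sum_i(\lambda_i-t)_+^2\Big)^{1/2}. \tag{16}$$

*In particular, this probability is at most $28q^2ns^3/\sigma$.*

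That random linear terms separate an optimum from its competitors is a known principle [4]. Applied to each variable separately, it would cost the order of $ns^2/\sigma$ here, which does not tend to zero even on a complete graph with couplings $\beta/n$. We gain a further factor $s$ from Lemma 3(b), which ties competing optima to the large eigenvalues of $\Theta$. The scarcity of such eigenvalues is also what makes mean field approximations accurate [3]. The regularization below is the proximal hull of [8, 12].

*Proof.* Let $\hat g$ be the concave envelope of $g$ on $\Delta$. Since $g$ is continuous and $\Delta$ is compact, $\hat g$ is upper semicontinuous and the maximizers of $\hat g(\nu)+y\nu$ form the set $\operatorname{conv}S(y)$. Define

$$Q(h)=\max_{\nu\in\Delta}\Big[\hat g(\nu)-\frac\kappa2\|\nu\|^2+h\nu\Big].$$

The maximized function is $\kappa$-strongly concave. Hence the maximizer $\pi(h)$ is unique, it is a $1/\kappa$-Lipschitz function of $h$, and it is the gradient of the convex function $Q$. By Rademacher's theorem, its Jacobian $K(h)$ exists almost everywhere. Being the Hessian of $Q$, it is symmetric and positive semidefinite. The first-order optimality condition reads

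$$\pi=\pi(h)\iff\pi\in\operatorname{conv}S(h-\kappa\pi). \tag{17}$$

Suppose that $\theta+h$ has a positive gap. Put $\pi=\pi(h)$ and $y=h-\kappa\pi$. By Lemma 3(a), $\pi\notin S(y)$. So $\pi$ is a convex combination, with positive weights, of at least two distinct points of $S(y)$. Let $\xi\ne0$ be the difference of two of them. By Lemma 3(b),

$$\xi^\top\Theta\xi\ge\tau\|\xi\|^2. \tag{18}$$

This proves (a).

For small $|\varepsilon|$, the point $\pi+\varepsilon\xi$ stays in $\operatorname{conv}S(y)$. By (17),

$$\pi(h+\kappa\varepsilon\xi)=\pi+\varepsilon\xi.$$

If $K(h)$ exists, it follows that $K(h)\xi=\xi/\kappa$, and hence $K(h)\succeq\xi\xi^\top/(\kappa\|\xi\|^2)$.

Let $M$ be the matrix with the eigenvectors of $\Theta$ and the eigenvalues $(\lambda_i-t)_+$. It does not depend on $h$, and it satisfies $M\succeq0$ and $M\succeq\Theta-tI$. So $\operatorname{tr}MK(h)\ge0$ almost everywhere. At almost every $h$ with a positive gap, (18) gives

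$$\operatorname{tr}MK(h)\ge\frac{\xi^\top M\xi}{\kappa\|\xi\|^2}\ge\frac{\tau-t}\kappa. \tag{19}$$

On the other hand, Gaussian integration by parts applies to the Lipschitz map $\pi$. Since $\|\pi(h)\|\le\sqrt n$, it gives

$$\mathbb E\operatorname{tr}MK(h)=\frac{\mathbb E[h^\top M\pi(h)]}{\sigma^2}\le\frac{\sqrt n\;\mathbb E\|Mh\|}{\sigma^2}\le\frac{\sqrt n\,\|M\|_{\mathrm F}}\sigma, \tag{20}$$

where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Markov's inequality with (19) and (20) proves (16). For the last claim, take $t=0$ and use $\|M\|_{\mathrm F}\le\|\Theta\|_{\mathrm F}\le\frac12qs\sqrt n$ and $24/\tau\le28$. ∎

For $\sigma\le1$, assumption (11) can be dropped at the cost of a larger constant.

**Corollary 1.** *Let a pairwise model satisfy (10), and let $h$ be as in Theorem 4(b) with $0<\sigma\le1$. Then $\theta+h$ has a positive gap with probability at most $1000\,q^2ns^3/\sigma$.*

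*Proof.* For $n=1$ there is no gap. If $n\ge2$ and (11) fails, then $q^2s^3>\sqrt2\cdot200^{-3/2}=1/2000$, so the bound exceeds one. Otherwise apply Theorem 4. ∎

On a graph of maximum degree $d$ with $J_{uv}\le\beta/d$ we may take $s=\beta/\sqrt d$. The probability of a gap is then at most $1000\,q^2\beta^3n/(\sigma d^{3/2})$. On a complete graph with fixed $q$ and $\beta$, it tends to zero even for vanishing noise, provided that $\sigma\sqrt n\to\infty$.

## 5 Tightness of the bound

We show that the dependence on $n$, $s$ and $\sigma$ cannot be improved. The examples are disjoint unions of ferromagnetic cliques.

A *$k$-clique with field $z\in\mathbb R^k$* is the Ising model on the complete graph with $k$ nodes and potentials

$$\theta_u=z_ux_u,\qquad\theta_{uv}=Jx_ux_v,\qquad J=16/k.$$

We describe $\nu$ by the means $a\in[-1,1]^k$, write $\bar a$ for their average, and write $f_z$ for $f$.

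Let $\|z\|\le2\sqrt k$, so that $\|z\|_1\le2k$. By (8),

$$f_z(a)\le k\log2+2k+8k\bar a^2+64,\qquad f_z(\pm(1,\dots,1))\ge6k-8.$$

For large $k$, the first bound is below the second whenever $|\bar a|\le1/2$. Hence $f_z$ has a local maximum with $\bar a>1/2$ and another with $\bar a<-1/2$, and every global maximum has $|\bar a|>1/2$.

For arbitrary $z$, the two signs are compared by

$$W(z)=\max_{\bar a\ge0}f_z(a)-\max_{\bar a\le0}f_z(a).$$

This function is continuous and odd.

**Lemma 4.** *There is an absolute constant $\gamma\in(0,1]$ such that, for all large $k$, the $k$-clique has a gap of at least $\gamma$ whenever $W(z)=0$ and $\|z\|\le2\sqrt k$.*

The reason is that the two optima require different multipliers. The calculation is in the appendix.

**Theorem 5.** *There are absolute constants $c,s_0>0$ with the following property. For all $0<s\le s_0$ and $n\ge257/s^2$ there is a ferromagnetic Ising model $\theta$ on $n$ nodes, satisfying (10), such that for $h$ as in Theorem 4(b) with any $0<\sigma\le1$,*

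$$\Pr[\theta+h\text{ has a positive gap}]\ge c\,\min\{1,\ ns^3/\sigma\}.$$

*Proof.* Let $k=\lceil256/s^2\rceil\le257/s^2$. Take $\lfloor n/k\rfloor$ disjoint $k$-cliques without a field, and leave the other nodes isolated. Then (10) holds. Up to additive constants, the noise gives each clique a field $z$ with independent $\mathcal N(0,\sigma^2/2)$ components.

Consider one clique. The sets $\{W\ge0\}$ and $\{W\le0\}$ have probability at least $1/2$ each. By the Gaussian isoperimetric inequality [5], the $\varepsilon$-neighborhood of a set of probability at least $1/2$ has probability at least $\frac12+\frac12\operatorname{erf}(\varepsilon/\sigma)$. A point lying in both neighborhoods is, by continuity, within distance $\varepsilon$ of a zero of $W$. This happens with probability at least $\operatorname{erf}(\varepsilon/\sigma)\ge\frac12\min\{1,\varepsilon/\sigma\}$. By Chebyshev's inequality, $\|z\|>\sqrt k$ with probability at most $2/k$.

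Take $\varepsilon=\gamma/(4\sqrt k)$. Both $P$ and $D$ are $\sqrt k$-Lipschitz functions of $z$. So if $\|z\|\le\sqrt k$ and $z$ is within $\varepsilon$ of a zero of $W$, Lemma 4 gives a gap of at least $\gamma/2$. For small enough $s_0$, the clique thus has a positive gap with probability at least

$$\frac\gamma8\min\Big\{1,\frac1{\sigma\sqrt k}\Big\}-\frac2k\ \ge\ \frac\gamma{16}\min\Big\{1,\frac1{\sigma\sqrt k}\Big\}=:p.$$

The cliques are independent and their gaps add up. The whole model therefore has a positive gap with probability at least $\frac12\min\{1,p\lfloor n/k\rfloor\}$. Since $\lfloor n/k\rfloor\ge\max\{1,n/(2k)\}$, the claim follows. ∎

For fixed $\sigma\le1$ and growing $k$, these models lie on both sides of the threshold. If $k=O(n^{2/3})$, the probability of a gap stays bounded away from zero. If $k/n^{2/3}\to\infty$, then with probability tending to one the gap is zero, although the Bethe problem has at least $2^{\lfloor n/k\rfloor}$ local maxima.

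Lemma 4 at $z=0$ also shows that the order $s^2$ in Theorem 3 is optimal. To close that gap, some field must change by at least $\gamma/(2k)$.

## 6 Discussion

For a concave entropy approximation, the desired reparameterization minimizes a convex function. We have shown that the same holds, with high probability, for the best BP fixed point when $\sigma\le1$ and $q^2ns^3/\sigma$ is small. The convex function $\tilde F_{\mathrm b}$ lies above $F_{\mathrm b}$ everywhere, and under strong duality the two meet at its minimum.

This does not make the Bethe problem easy, because evaluating $\tilde F_{\mathrm b}$ still requires maximizing (5). Take a graph with $\ell$ nodes, $m$ edges and maximum cut $C$. Replace each node by $\ell^{12}$ Ising variables and each edge by a complete bipartite graph with couplings $-10\ell^{-11}$. Then $ns^3\le1000/\sqrt\ell$ for $s^2=100\ell^{-9}$. For large $\ell$ and any field with $\|z\|_1\le n$, (8) places $P$, $D$ and $\tilde F_{\mathrm b}(\theta)$ within $2n$ of $10n(2C-m)$. Each of them thus determines $C$, so computing them remains NP-hard in the regime of Theorem 4. Nor do we claim anything about the convergence of BP.

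We have treated only pairwise models. Definition (2) extends to factors of higher order, but Lemma 3(b) would then need a substitute for the fixed matrix $\Theta$. Another open case is that of large graphs of bounded degree at low temperature. There Theorem 4 gives no useful bound, and the natural quantity to determine is the expected gap per node.

## A Gap of a clique with two optima

Here we prove Lemma 4. Let $k$ be large enough that (11) holds with $q=2$ and $s^2=256/k$, and that $J\le1/40$. Since $W(z)=0$, the function $f_z$ has global maximizers $\pi^+$ and $\pi^-$ whose means satisfy $\bar a^+>1/2$ and $\bar a^-<-1/2$.

Let $\theta^\pm$ be balanced at $\pi^\pm$, and write

$$\theta^\pm_{uv}=Jx_ux_v+b^\pm_{uv}x_u+b^\pm_{vu}x_v+\text{const}.$$

By (6) and (12), the number $\sum_{x_v}\pi^\pm_v(x_v)\,\theta^\pm_{uv}(x_u,x_v)$ lies in $[-9J^2,0]$ for both values of $x_u$. Subtracting the two values gives

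$$|b^\pm_{uv}+Ja^\pm_v|\le5J^2. \tag{21}$$

By Lemma 2, $\pi^\pm$ maximizes $L(\nu,\theta^\pm)-\frac\kappa2\|\nu-\pi^\pm\|^2$. So it is positive and the linear term in (7) vanishes. Together with (21), this gives

$$a^\pm_u=\tanh\Big(z_u-\sum_{v\ne u}b^\pm_{uv}\Big),\qquad\Big|\sum_{v\ne u}b^\pm_{uv}\Big|\le k(J+5J^2)\le20. \tag{22}$$

Call a node *good* if $a^+_u-a^-_u\ge1/2$ and $|z_u|\le12$. The differences $a^+_u-a^-_u$ are at most $2$ and sum to more than $k$, so at least $k/3$ nodes meet the first condition. Since $\|z\|_1\le2k$, at most $k/6$ nodes violate the second. Hence at least $k/6$ nodes are good.

Consider an edge between two good nodes. By (12) and (22), all four entries of the distributions $\mu^\pm_{uv}=\pi^\pm_u\pi^\pm_v\exp\theta^\pm_{uv}$ exceed an absolute constant $c_0>0$. By (21),

$$|b^+_{uv}-b^-_{uv}|\ge J/2-10J^2\ge J/4. \tag{23}$$

Now take any multipliers. Up to constants, they have the form $\alpha_{uv}(x_u)=b_{uv}x_u$. Let $Y^\pm_{uv}$ be the function $(b_{uv}-b^\pm_{uv})x_u+(b_{vu}-b^\pm_{vu})x_v$ minus its mean under $\mu^\pm_{uv}$. Since $L(\pi^\pm,\theta^\pm)=P$, formula (5) gives

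$$\tilde F_{\mathrm b}(\theta+\alpha A)-P\ \ge\ \frac12\sum_\pm\big[L(\pi^\pm,\theta+\alpha A)-P\big]=\frac12\sum_{\{u,v\}}\sum_\pm\log\mathbb E_{\mu^\pm_{uv}}\exp Y^\pm_{uv}. \tag{24}$$

Every term on the right is non-negative by Jensen's inequality.

On an edge between good nodes, (23) gives $|b_{uv}-b^\pm_{uv}|\ge J/8$ for at least one sign. For that sign, flipping $x_u$ changes $Y=Y^\pm_{uv}$ by at least $J/4$, so $|Y|\ge J/8$ at one of the four joint states. The function $\mathrm e^Y-1-Y$ is non-negative, and it is at least $J^2/256$ when $|Y|\ge J/8$. Therefore

$$\mathbb E\,\mathrm e^Y=1+\mathbb E[\mathrm e^Y-1-Y]\ge1+c_0J^2/256=1+c_0/k^2.$$

For large $k$ there are at least $k^2/100$ such edges, and each contributes at least $c_0/(4k^2)$ to (24). The resulting bound does not depend on $\alpha$, so $D-P\ge c_0/400$. ∎
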